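\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\wh}{\widehat}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}}
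\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\begin{document}

\title{Black-Box Sampling from the Sherrington--Kirkpatrick Model\\ at and beyond Criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove unconditional lower bounds for samplers that access the Gaussian couplings of the zero-field Sherrington--Kirkpatrick model through adaptive linear queries, such as evaluations of the energy or of a local field. For every $\beta>1$, sampling to a small constant Wasserstein error takes $\Omega(N^2)$ queries, for all $N$ outside a set of arbitrarily small density. Up to a constant, this is the cost of learning every coupling, whereas $O(N)$ queries are known to suffice for $\beta<1$. At $\beta=1$, sampling to a small constant total variation error takes $\Omega(N^{4/3})$ queries for all large $N$.
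\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the amount of information needed to sample from the Sherrington--Kirkpatrick (SK) model. Let $W\sim\GOE(N)$, with off-diagonal entries of variance $1/N$ and diagonal entries of variance $2/N$. The model at inverse temperature $\beta$ is the distribution on $\{\pm1\}^N$ given by
\begin{equation}\label{eq:sk}
    \mu_{\beta W}(\sigma)=\frac1Z\exp\Big(\frac\beta2\,\sigma^\top W\sigma\Big).
\end{equation}

Du, Huang, Mohanty and Rajaraman \cite{DHMR26} recently showed that simulated annealing samples from \eqref{eq:sk} for every $\beta<1$. That algorithm treats the disorder as a black box. Each update asks for one local field $\sum_{j\neq i}W_{ij}\sigma_j$, which is a single linear functional of $W$. Many other samplers work in the same way. A Metropolis step or a tempering swap asks for one or two energies, and an iteration of message passing asks for a matrix--vector product, that is, for $N$ linear functionals.

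We call $\Tr(AW)$ a \emph{linear query}, where the symmetric matrix $A$ is arbitrary and may depend on all earlier answers. Computation between queries is free, so $N(N+1)/2$ queries are enough to sample exactly at any temperature. We ask:
\begin{center}
\emph{At which temperatures can one sample from the SK model more cheaply than one can learn it?}
\end{center}

Write $\wh\mu$ for the law of an algorithm's output given $W$. Let $\dW(\wh\mu,\mu)$ be the normalized Wasserstein distance, namely the least expected fraction of disagreeing coordinates under a coupling of $\wh\mu$ and $\mu$. Since $\dW\le\dTV$, a lower bound for $\dW$ also applies in total variation.

When $\beta<1$, any constant accuracy in $\dW$ is reached with a bounded number of matrix--vector products \cite{EMS22,Cel24}, and hence with $O(N)$ queries. Our main theorem says that above the critical point, no more than a constant factor can be saved over learning $W$.

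\begin{theorem}\label{th:main}
Let $\beta>1$ and $\eta>0$. There is a constant $c=c(\beta,\eta)>0$ such that the following holds for all $N$ outside a set of upper density at most $\eta$. Every algorithm that makes at most $cN^2$ adaptive linear queries to $W\sim\GOE(N)$ satisfies
\[
    \E\,\dW(\wh\mu,\mu_{\beta W})\ge c .
\]
\end{theorem}

In particular, for $\beta>1$ no sampler with $o(N^2)$ queries has error tending to zero. This covers every annealing schedule or tempering scheme with $o(N)$ sweeps, and every message passing or diffusion-based sampler with $o(N)$ matrix--vector products. The algorithm need not be stable, local or efficient, and no complexity assumption is used.

The source of the hardness is replica symmetry breaking. For independent samples $\sigma^0,\sigma^1,\sigma^2$ from $\mu_{\beta W}$, with overlaps $R_{ab}=\sigma^a\cdot\sigma^b/N$, define
\[
    \omega_N(\beta)=\E\big\la\,\big|\,|R_{01}|-|R_{02}|\,\big|\,\big\ra ,
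\]
where $\la\cdot\ra$ is the Gibbs average. We prove the quadratic lower bound whenever this quantity is bounded below.

\begin{theorem}\label{th:criterion}
For all $\beta,\omega>0$ there are constants $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\omega_N(\beta)\ge\omega$, then every algorithm that makes at most $cN^2$ adaptive linear queries satisfies $\E\,\dW(\wh\mu,\mu_{\beta W})\ge c$.
\end{theorem}

Parisi's theory predicts that the hypothesis holds for all large $N$ when $\beta>1$. We verify it outside a set of small density (Lemma~\ref{lem:density}), and this is the only reason for the exceptional set in Theorem~\ref{th:main}.

At $\beta=1$ the overlap tends to zero, so Theorem~\ref{th:criterion} does not apply. A different argument shows that the cost is already polynomially superlinear there, if the error is measured in total variation.

\begin{theorem}\label{th:critical}
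There is a constant $c>0$ such that for $\beta=1$ and all large $N$, every algorithm that makes at most $cN^{4/3}$ adaptive linear queries satisfies $\E\,\dTV(\wh\mu,\mu_W)\ge c$.
\end{theorem}

The tool behind Theorem~\ref{th:critical} also separates counting from sampling at high temperature. There, $o(N^2)$ queries say asymptotically no more about $\log Z$ than the single query $\Tr W$.

\begin{theorem}\label{th:counting}
Let $0<\beta<1$ and $v_\beta=-\frac12\big(\log(1-\beta^2)+\beta^2\big)$. If $\wh Z>0$ is computed from $o(N^2)$ adaptive linear queries, then for every $\eps>0$,
\[
    \limsup_{N\to\infty}\Pr\big[\,|\log\wh Z-\log Z|\le\eps\,\big]\le\Pr\big[\,|\calN(0,v_\beta)|\le\eps\,\big].
\]
\end{theorem}

\subsection{Technical overview}

Given everything that an algorithm has seen, the unqueried part of $W$ is still Gaussian. On the other hand, a bounded number of runs of a sampler lets us estimate Gibbs averages. So if a cheap sampler exists, these averages must be almost insensitive to the unqueried part of $W$. Both sampling lower bounds exhibit an average for which this fails. We describe the ideas informally.

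\parhead{Low temperature.}
Draw a sample $x$. Call a configuration \emph{near} if its absolute overlap with $x$ is large, and \emph{far} if it is small. When $\omega_N$ is bounded below, both groups have constant Gibbs mass with constant probability. We want to show that their relative mass is not determined by the queries.

Shifting $W$ in the direction $xx^\top$ would change the relative mass, but one query removes that direction. We use a dilation instead, which cannot be removed so cheaply. Take a subspace $\calU$ of unqueried matrices, of dimension of order $N^2$, and multiply the component of $W$ in $\calU$ by $1+t/N$. This moves the conditional law of $W$ by only $O(t)$ in total variation. Its average effect on the weight of a group is governed by
\[
    T(\sigma)=N^{-2}\,\|P\sigma\sigma^\top\|_F^2 ,
\]
where $P$ is the projection onto $\calU$. A cheap sampler therefore forces $T$ to have almost the same average over the two groups.

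We then choose $\calU$ so that the two averages differ. Let $S$ be a set of sites at which the local field of $x$ has size about $L$, for a large constant $L$. A configuration at overlap $q$ with $x$ feels a field of size about $|q|L$ at these sites, so its spins there fluctuate with probability about $e^{-2\beta|q|L}$. We take $\calU$ to consist of matrices supported on the rows and columns in $S$. Near configurations are almost frozen on $S$, and $N$ further linear constraints make $T$ very small on them. Far configurations fluctuate much more. Their fluctuations are spread over order $N^2$ directions, so few queries leave most of them untouched.

\parhead{Criticality.}
At $\beta=1$, the law of $N^{1/3}R_{12}$ given $W$ remains random in the limit. It is a function of $W$ with total influence $O(N^{1/3})$, and two runs of a sampler produce a statistic correlated with it. We show that $M$ linear queries can explain a constant amount of the variance of a symmetric function only if its total influence is $\Omega(N/\sqrt M)$. Comparing the two bounds gives $M=\Omega(N^{4/3})$.

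\subsection{Related work}

\parhead{Sampling from the SK model.}
El Alaoui, Montanari and Sellke \cite{EMS22} introduced the Wasserstein sampler mentioned above, and Celentano \cite{Cel24} extended its analysis to all $\beta<1$. Total variation guarantees in this range appear in \cite{LSS26,DHMR26,HLY26}. Glauber dynamics mixes in $O(N\log N)$ updates, by Wang \cite{Wan26} for $\beta<1/2$ and by a preprint of OpenAI \cite{Ope26a} for all $\beta<1$. A second preprint \cite{Ope26b} gives the mixing time $N^{5/3+o(1)}$ at $\beta=1$. Each update is one query, so these are upper bounds in our model.

The earlier negative results that we know of restrict the algorithm. For $\beta>1$, \cite{EMS22} uses disorder chaos to rule out samplers that are stable under perturbations of $W$. Sellke \cite{Sel25} proves that Glauber dynamics mixes exponentially slowly for large $\beta$. Those results allow long running times within their class of algorithms. Ours allow every algorithm but count only queries, so they cannot give superpolynomial bounds on time. We are not aware of an earlier superlinear query lower bound for sampling from the SK model.

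\parhead{Query lower bounds.}
Matrix--vector lower bounds are known for principal component analysis \cite{SER18} and for sampling from Gaussians \cite{CDL+24}. Kacham and Woodruff \cite{KW23} bound the number of rounds of general linear queries needed to recover a planted spike. Dorn et al.\ \cite{DDL+26} prove lower bounds for gradient-free optimization by conditioning a random matrix on adaptive linear measurements. The hard instances in these works pose a linear algebra problem. In Theorem~\ref{th:criterion}, the difficulty lies in the relative weights of different regions of the cube.

\parhead{Our techniques.}
Lemma~\ref{lem:revealment} adapts the revealment inequality of Schramm and Steif \cite{SS10} from coordinate queries to Gaussian linear queries, and its first step is their argument. Dilating the couplings by $1+O(1/N)$ was used by Chatterjee \cite{Cha19} to bound free energy fluctuations from below. We use an infinitesimal form of this, on an adaptively chosen subspace. The decomposition into product measures is the Hubbard--Stratonovich transform, as used by Bauerschmidt and Bodineau \cite{BB19}.

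The idea that a concentrated overlap forces the replica-symmetric free energy is due to Pastur and Shcherbina \cite{PS91}. We implement it with the cavity scheme of Aizenman, Sims and Starr \cite{ASS03}. At criticality we rely on the limit theorem for the overlap proved by Du and Huang \cite{DH26}.

\parhead{Organization.}
Section~\ref{sec:prelims} sets up the query model. Section~\ref{sec:warmup} proves the revealment inequality and Theorem~\ref{th:counting}. Section~\ref{sec:low}, which does not depend on Section~\ref{sec:warmup}, proves Theorems~\ref{th:main} and~\ref{th:criterion}. Section~\ref{sec:critical} proves Theorem~\ref{th:critical}. Two lemmas on the overlap, which do not involve algorithms, are proved in Appendix~\ref{app}.

\subsection{Future directions}

\parhead{The critical exponent.}
Theorem~\ref{th:critical} and \cite{Ope26b} place the query exponent at $\beta=1$ between $4/3$ and $5/3$.
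\begin{problem}
Can one sample from the critical SK model in total variation with $N^{4/3+o(1)}$ linear queries?
\end{problem}

\parhead{Large error.}
Our low-temperature argument shows that the weights of the dominant regions are hard to determine. It does not show that these regions are hard to find.
\begin{problem}
For $\beta>1$, does every algorithm with $o(N^2)$ linear queries have total variation error tending to $1$?
\end{problem}

\subsection{AI methodology}

The question, the proofs and the text of this paper were produced by an AI system. The proofs have not been checked by a human referee or by a proof assistant.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

\begin{itemize}
    \item The brackets $\la\cdot\ra$ average over independent samples $\sigma,\sigma^0,\sigma^1,\dots$ from $\mu_{\beta W}$, with all other random variables held fixed. We set $\Sigma=\la\sigma\sigma^\top\ra$ and $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$.
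    \item The local field at site $i$ is $h_i(\sigma)=\sum_{j\ne i}W_{ij}\sigma_j$. We have $\|W\|\le3$ with probability $1-e^{-\Omega(N)}$, and on this event the linear map $\sigma\mapsto(h_i(\sigma))_{i}$ has norm at most $6$.
    \item Symmetric matrices carry the inner product $\Tr(AB)$ and the norm $\|\cdot\|_F$. The matrices $E_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$ for $i<j$ are orthonormal. In this inner product, $W$ is a centered Gaussian vector with covariance $\frac2N\Id$.
    \item The constants $c,C$, and those hidden in $O(\cdot)$, never depend on $N$ or on the algorithm.
\end{itemize}

\subsection{Linear queries}

\begin{definition}
An \emph{$M$-query algorithm} draws a seed independent of $W$. For $t=1,\dots,M$, it chooses a symmetric matrix $A_t$ as a measurable function of the seed and the earlier answers, and receives $\Tr(A_tW)$ exactly. Its \emph{transcript} $\calF$ is the $\sigma$-algebra generated by the seed and the answers. Its output is $\calF$-measurable. We write $\Pi$ for the orthogonal projection onto the span of $A_1,\dots,A_M$.
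\end{definition}

\begin{lemma}\label{lem:conditioning}
The matrix $\Pi W$ is $\calF$-measurable. Given $\calF$, the matrix $(\Id-\Pi)W$ is a centered Gaussian vector with covariance $\frac2N(\Id-\Pi)$.
\end{lemma}
\begin{proof}
We use induction on $M$. Given the past, the new answer is equivalent to the inner product of $W$ with the component of $A_M$ orthogonal to the earlier queries. If that component is zero, nothing is revealed. Otherwise the answer reveals one coordinate of an isotropic Gaussian vector, and the remaining coordinates are independent of it.
\end{proof}

\begin{remark}
The upper bound $O(N)$ for $0<\beta<1$ has the right order. Indeed, by Lemma~\ref{lem:conditioning} and its proof, an output $z\in\{\pm1\}^N$ satisfies $\E\,z^\top Wz=\E\,z^\top(\Pi W)z\le N\sqrt{2M/N}$. For Gibbs samples, $\E\la\sigma^\top W\sigma\ra=(\beta-o(1))N$. If the expected error in $\dW$ is $\eps$, these two expectations differ by $O(N\sqrt\eps)$. So $M=\Omega(N)$ when $\eps$ is small enough in terms of $\beta$.
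\end{remark}

\subsection{A decomposition into product measures}

At every temperature, a spin whose local field is bounded retains some independent randomness.

\begin{lemma}\label{lem:product}
For every $\beta>0$ there is $c_0\in(0,1)$ such that the following holds when $N$ is large and $\|W\|\le3$. One can couple $\sigma\sim\mu_{\beta W}$ with a random vector $y$ so that the spins are independent given $y$, and their conditional variances $v_i=\Var(\sigma_i\mid y)$ satisfy
\[
    \E\Big[v_i\sum_{j\neq i}v_j\;\Big|\;\sigma\Big]\ge c_0N e^{-2\beta|h_i(\sigma)|}\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Let $J=\beta(W+4\Id)$, which is positive definite, and draw $y\sim\calN(J\sigma,J)$. The terms quadratic in $\sigma$ cancel in the joint density. So the law of $\sigma$ given $y$ is proportional to $e^{y\cdot\sigma}$, and $v_i=\sech^2(y_i)\ge e^{-2|y_i|}$.

Since $J_{ii}\le7\beta$, we have $\E[\,|y_i|\mid\sigma]\le\beta|h_i(\sigma)|+C$. Jensen's inequality gives
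\[
    \E[v_iv_j\mid\sigma]\ge c\,e^{-2\beta|h_i(\sigma)|}e^{-2\beta|h_j(\sigma)|}.
\]
The average of $|h_j(\sigma)|$ over $j$ is at most $6$. By Jensen's inequality again, $\sum_{j\ne i}e^{-2\beta|h_j(\sigma)|}\ge Ne^{-12\beta}-1$.
\end{proof}

\section{Warmup: A quadratic lower bound for counting at high temperature}\label{sec:warmup}

Call a function $f(W)$ \emph{invariant} if it depends only on the off-diagonal entries, and $f(gWg^\top)=f(W)$ for every signed permutation matrix $g$. Its total influence is
\[
    \calI(f)=\frac1N\sum_{i<j}\E\Big(\frac{\partial f}{\partial W_{ij}}\Big)^2 .
\]
The Gaussian Poincar\'e inequality states that $\Var f\le\calI(f)$. The part of the variance that a cheap algorithm can see obeys a much stronger bound.

\begin{lemma}[Revealment inequality]\label{lem:revealment}
Let $f$ be invariant and Lipschitz, and let $\calF$ be the transcript of an $M$-query algorithm with $M\ge1$. With $\delta=M/\binom N2$,
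\[
    \Var\big(\E[f\mid\calF]\big)\le4\sqrt\delta\;\calI(f).
\]
\end{lemma}
\begin{proof}
We first symmetrize. Add a uniformly random signed permutation $g$ to the seed, and run the algorithm on $gWg^\top$. This matrix is a GOE matrix independent of $g$, and $f$ is invariant, so the law of $\E[f\mid\calF]$ does not change. For the new algorithm, $\E\Pi$ commutes with conjugation by signed permutations. Sign changes act on the $E_{ij}$ by distinct characters, and permutations act on them transitively. Hence the compression of $\E\Pi$ to the span of the $E_{ij}$ is a scalar. Since $\Tr\Pi\le M$, this scalar is at most $\delta$.

Let $f=\sum_kf_k$ be the Hermite expansion in the standard Gaussian vector $\sqrt{N/2}\,W$, so that $\calI(f)=\sum_kk\|f_k\|_2^2$. Fix $k\ge1$. The degree-$k$ homogeneous part of the polynomial $f_k$ is given by a symmetric tensor $H$ over the span of the $E_{ij}$, and $\|f_k\|_2^2=k!\,\|H\|^2$.

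By Lemma~\ref{lem:conditioning}, given $\calF$, the function $f_k$ is a polynomial in the unqueried Gaussians with leading tensor $(\Id-\Pi)^{\otimes k}H$. Therefore
\[
    \Var(f_k\mid\calF)\ge k!\,\big\|(\Id-\Pi)^{\otimes k}H\big\|^2\ge k!\,\Big(\|H\|^2-\sum_{j=1}^k\|\Pi^{(j)}H\|^2\Big),
\]
where $\Pi^{(j)}$ applies $\Pi$ to the $j$th tensor factor. Taking expectations gives $\E\Var(f_k\mid\calF)\ge(1-k\delta)\|f_k\|_2^2$. Equivalently,
\[
    \big\|\E[f_k\mid\calF]\big\|_2^2\le k\delta\,\|f_k\|_2^2 .
\]

Finally, take $K=\lfloor\delta^{-1/2}\rfloor$. By the triangle inequality and Cauchy--Schwarz,
\[
    \big\|\E[f\mid\calF]-\E f\big\|_2\le\sum_{k=1}^K\sqrt{k\delta}\,\|f_k\|_2+\Big\|\sum_{k>K}f_k\Big\|_2
    \le\Big(\sqrt{\delta K}+\frac1{\sqrt{K+1}}\Big)\sqrt{\calI(f)} .
\]
The factor in parentheses is at most $2\delta^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:counting}]
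We may assume that the algorithm queries $\Tr W$. By \cite{ALR87}, there are constants $b_N$ such that the invariant function
\[
    Y=\log Z-\frac\beta2\Tr W-b_N
\]
converges in law to $\calN(0,v_\beta)$. The zero-field covariance bound of \cite{DHMR26} states that $\|\Sigma\|\le C$ with probability at least $1-1/N$. Since always $\|\Sigma\|_F\le N$, we obtain
\[
    \calI(Y)\le\frac{\beta^2}{2N}\,\E\|\Sigma\|_F^2=O(1).
\]

Lemma~\ref{lem:revealment} now gives $\Var(\E[\varphi(Y)\mid\calF])\to0$ for every bounded Lipschitz $\varphi$. So the conditional distribution function of $Y$ given $\calF$ converges in probability to that of $\calN(0,v_\beta)$. The convergence is uniform, because the limit is continuous. The event in the theorem places $Y$ in an $\calF$-measurable interval of length $2\eps$. Among such intervals, $[-\eps,\eps]$ has the largest Gaussian mass.
\end{proof}

\section{A quadratic lower bound for sampling at low temperature}\label{sec:low}

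Theorem~\ref{th:main} follows at once from Theorem~\ref{th:criterion} and the next lemma, which is proved in Appendix~\ref{app:density}.

\begin{lemma}\label{lem:density}
For all $\beta>1$ and $\eta>0$ there is $\omega>0$ such that the set $\{N:\omega_N(\beta)<\omega\}$ has upper density at most $\eta$.
\end{lemma}

The rest of this section proves Theorem~\ref{th:criterion}. Assume that $\omega_N(\beta)\ge\omega$, and fix an $M$-query sampler with $\E\,\dW(\wh\mu,\mu_{\beta W})=\eps$. Constants may depend on $\beta$ and $\omega$.

\parhead{Near and far configurations.}
Set $\gamma=\omega/8$. By symmetry, $|R_{02}|-|R_{01}|\ge4\gamma$ with probability at least $\omega/4$. By the pigeonhole principle, there is a multiple $a$ of $\gamma$, with $0\le a\le1-3\gamma$, such that
\begin{equation}\label{eq:two-groups}
    \E\big\la\one\{|R_{01}|\le a,\ |R_{02}|\ge a+3\gamma\}\big\ra\ge p,
\end{equation}
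where $p=p(\omega)>0$. The value of $a$ may depend on $N$, and all our bounds are uniform in it. Choose even, $(1/\gamma)$-Lipschitz functions $\alpha,\vartheta:[-1,1]\to[0,1]$ with
\[
    \alpha(q)=\begin{cases}1&|q|\le a,\\0&|q|\ge a+\gamma,\end{cases}
    \qquad\qquad
    \vartheta(q)=\begin{cases}0&|q|\le a+2\gamma,\\1&|q|\ge a+3\gamma.\end{cases}
\]
Given a reference configuration $x$, we abbreviate $\alpha(\sigma)=\alpha(R(x,\sigma))$ and $\vartheta(\sigma)=\vartheta(R(x,\sigma))$. Thus $\alpha$ marks the far configurations and $\vartheta$ marks the near ones.

\parhead{An unqueried subspace.}
Let $L\ge1$ and the integer $r\ge1$ be constants, to be chosen later. Let $\kappa(t)=\max\{0,\,1-||t|-L-1|\}$. This function is $1$-Lipschitz and is supported on $L\le|t|\le L+2$. Consider the following algorithm, and let $\calF$ be its transcript.
\begin{enumerate}
    \item Run the sampler $r+1$ times with independent seeds. Call the outputs $x,z^1,\dots,z^r$, and set $\wh\Sigma=\frac1r\sum_{k}z^k(z^k)^\top$.
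    \item Query the $N$ local fields $h_i(x)$.
    \item Form a set $S$ by including each site $i$ independently with probability $\kappa(h_i(x))$. Define $s\in\R^N$ by $s_i=\sign(h_i(x))\,\one\{i\in S\}$.
\end{enumerate}
Let $\calS$ be the span of those $E_{ij}$ for which $i\in S$ or $j\in S$. Define
\[
    \calU=\big\{B\in\calS:\ Bs=0,\ \text{ and $B$ is orthogonal to $\wh\Sigma$ and to every queried matrix}\big\}.
\]
This subspace is $\calF$-measurable, and its codimension in $\calS$ is at most
\[
    m=(r+1)M+2N+1 .
\]
Let $P$ be the orthogonal projection onto $\calU$, and let $T(\sigma)=N^{-2}\|P\sigma\sigma^\top\|_F^2\in[0,1]$. We compare the two groups through
\[
    \Delta=\la\vartheta\ra\la\alpha T\ra-\la\alpha\ra\la\vartheta T\ra .
\]

The proof rests on three estimates. The first says that an accurate sampler balances the two groups.

\begin{lemma}[Balance]\label{lem:balance}
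We have $|\E\Delta|\le C(r^{-1/2}+\sqrt\eps)$, where $C$ does not depend on $r$ or $L$.
\end{lemma}

The second bounds $\Delta$ from below by a sum over sites that does not involve the queries. With $c_0$ from Lemma~\ref{lem:product}, define
\[
    \Gamma_i(W,x)=\Big\la\alpha(\sigma^1)\,\vartheta(\sigma^2)\Big(c_0e^{-2\beta|h_i(\sigma^1)|}-8\cdot\one\big\{\sigma^2_i\,R(x,\sigma^2)\,h_i(x)<0\big\}\Big)\Big\ra ,
\]
and set $\Gamma(W,x)=\frac1N\sum_i\kappa(h_i(x))\,\Gamma_i(W,x)$. Here $\sigma_i^2$ is the $i$th spin of the second replica.

\begin{lemma}[Reduction to single sites]\label{lem:sites}
If $N$ is large and $\|W\|\le3$, then
\[
    \Delta\ge\frac1N\sum_{i\in S}\Gamma_i(W,x)-\frac{2m}{N^2}-\frac1{\gamma\sqrt N}.
\]
\end{lemma}

The third says that this sum is positive on average for a true Gibbs sample.

\begin{lemma}[Far configurations fluctuate more]\label{lem:cavity}
There are $L\ge1$ and $c_1>0$, depending only on $\beta$ and $\omega$, such that $\E\la\Gamma(W,\sigma^0)\ra\ge c_1$ when $N$ is large.
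\end{lemma}

We also need a continuity property. The functions $\kappa$ and $\vartheta$ vanish near zero, so the functions $(t,q)\mapsto\kappa(t)\vartheta(q)\one\{\pm qt<0\}$ are Lipschitz. Consequently, for fixed $\sigma^1$ and $\sigma^2$,
\begin{equation}\label{eq:lipschitz}
    \text{the integrand of $\kappa(h_i(x))\,\Gamma_i$ is a $C$-Lipschitz function of }\big(h_i(x),R(x,\sigma^1),R(x,\sigma^2)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
Take $L$ from Lemma~\ref{lem:cavity}. Average Lemma~\ref{lem:sites}, first over $S$ and then over everything else. Since $\Delta$ and $\Gamma$ are bounded, the event $\|W\|>3$ contributes $o(1)$, and
\[
    \E\Delta\ge\E\,\Gamma(W,x)-\frac{2(r+1)M}{N^2}-o(1).
\]

Given $W$, couple $x$ optimally with $\sigma^0\sim\mu_{\beta W}$, so that $\E\|x-\sigma^0\|^2=4\eps N$. When $\|W\|\le3$, property \eqref{eq:lipschitz} gives
\[
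    |\Gamma(W,x)-\Gamma(W,\sigma^0)|\le C\|x-\sigma^0\|/\sqrt N .
\]
Hence $\E\,\Gamma(W,x)\ge c_1-C\sqrt\eps-o(1)$. Combining this with Lemma~\ref{lem:balance},
\[
    c_1\le C\big(r^{-1/2}+\sqrt\eps\big)+\frac{2(r+1)M}{N^2}+o(1).
\]
Fix $r$ so that $Cr^{-1/2}\le c_1/2$. For a small enough constant $c$ and large $N$, the inequality cannot hold with both $\eps\le c$ and $M\le cN^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}}

Let $\wh\alpha$ and $\wh\vartheta$ be the averages of $\alpha$ and $\vartheta$ over $z^1,\dots,z^r$. Given $W$ and $x$, these configurations are independent with law $\wh\mu$.

If two configurations differ in $k$ places, then their values of $\alpha$, and of $\vartheta$, differ by at most $2k/(\gamma N)$. Also,
\begin{equation}\label{eq:flip}
    \|\sigma\sigma^\top-\sigma'\sigma'^\top\|_F^2=8k(N-k)\le8kN .
\end{equation}
Put $\theta=r^{-1/2}+\sqrt\eps$. Splitting each estimation error into bias and variance shows that the random variables
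\begin{equation}\label{eq:errors}
    \wh\alpha-\la\alpha\ra,\qquad\wh\vartheta-\la\vartheta\ra,\qquad\|\wh\Sigma-\Sigma\|_F/N
\end{equation}
all have $L^2$ norm $O(\theta)$.

Define $\varphi(\sigma)=\wh\vartheta\,\alpha(\sigma)-\wh\alpha\,\vartheta(\sigma)$. This is an $\calF$-measurable function on the cube, and $|\varphi|\le1$. Its Gibbs average is
\[
    f=\la\varphi\ra=\big(\wh\vartheta-\la\vartheta\ra\big)\la\alpha\ra-\big(\wh\alpha-\la\alpha\ra\big)\la\vartheta\ra ,
\]
so $\|f\|_2=O(\theta)$.

Now condition on $\calF$. This fixes $\varphi$ and $\calU$, and makes $f$ a smooth function of $W$. Its second derivative in a direction $B$ is
\[
    \partial_B^2f=\frac{\beta^2}4\Big\la(\varphi-f)\,\big(\Tr B(\sigma\sigma^\top-\Sigma)\big)^2\Big\ra .
\]
Let $B_1,\dots,B_d$ be an orthonormal basis of $\calU$, where $d\le N^2/2$. By Lemma~\ref{lem:conditioning}, the variables $g_k=\sqrt{N/2}\,\Tr(B_kW)$ are independent standard Gaussians, independent of the rest of $W$. Set
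\[
    \chi=\frac1N\sum_{k=1}^d(g_k^2-1),\qquad\text{so that}\qquad\E[\chi^2\mid\calF]=\frac{2d}{N^2}\le1 .
\]
Integrating by parts twice in each $g_k$, and then averaging over $\calF$, gives
\begin{equation}\label{eq:stein}
    \E[\chi f]=\frac2{N^2}\,\E\sum_{k=1}^d\partial_{B_k}^2f
    =\frac{\beta^2}2\,\E\Big\la(\varphi-f)\,\frac{\|P(\sigma\sigma^\top-\Sigma)\|_F^2}{N^2}\Big\ra .
\end{equation}

The left side of \eqref{eq:stein} is $O(\theta)$ by Cauchy--Schwarz. On the right side, $P\wh\Sigma=0$ implies $\|P\Sigma\|_F\le\|\Sigma-\wh\Sigma\|_F$. So the fraction differs from $T(\sigma)$ by at most $3\|\Sigma-\wh\Sigma\|_F/N$. By \eqref{eq:errors}, at a total cost of $O(\theta)$ we may replace the fraction by $T$, drop $f$, and replace $\varphi$ by $\la\vartheta\ra\alpha-\la\alpha\ra\vartheta$. What remains is $\frac{\beta^2}2\E\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:sites}}

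In this proof $W$, $x$, $S$ and $\calU$ are fixed.

\parhead{Near configurations.}
Suppose that $\vartheta(\sigma)>0$, so that $\varsigma=\sign R(x,\sigma)$ is nonzero. Let $\sigma'=\varsigma s+\sigma_{S^c}$, where $\sigma_{S^c}$ agrees with $\sigma$ off $S$ and vanishes on $S$. Every $B\in\calU$ satisfies $Bs=0$ and vanishes on $S^c\times S^c$. Hence $\sigma'^\top B\sigma'=0$ for all $B\in\calU$, which means that $P\sigma'\sigma'^\top=0$. By \eqref{eq:flip},
\begin{equation}\label{eq:near}
    T(\sigma)\le\frac{\|\sigma\sigma^\top-\sigma'\sigma'^\top\|_F^2}{N^2}\le\frac8N\sum_{i\in S}\one\big\{\sigma_i\,R(x,\sigma)\,h_i(x)<0\big\}.
\end{equation}

\parhead{Far configurations.}
Let $y$ and $v_i$ be as in Lemma~\ref{lem:product}, and put $\xi_i=\sigma_i-\E[\sigma_i\mid y]$. We have
\[
    P\sigma\sigma^\top=\sqrt2\sum_{i<j}\sigma_i\sigma_j\,PE_{ij}.
\]
Given $y$, the functions $1$, $\xi_i$ and $\xi_i\xi_j$ (for $i<j$) are orthogonal. Expanding in them and keeping only the terms of degree two,
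\[
    N^2\,\E[T\mid y]\ge2\sum_{i<j}v_iv_j\|PE_{ij}\|_F^2 .
\]
The sum of $1-\|PE_{ij}\|_F^2$ over $E_{ij}\in\calS$ is the codimension of $\calU$ in $\calS$, which is at most $m$. Since $v_iv_j\le1$, it follows that
\[
    N^2\,\E[T\mid y]\ge2\sum_{E_{ij}\in\calS}v_iv_j-2m\ge\sum_{i\in S}v_i\sum_{j\ne i}v_j-2m .
\]

Given $y$, the overlap $R(x,\sigma)$ has variance at most $1/N$. So $\alpha(\sigma)$ has conditional standard deviation at most $1/(\gamma\sqrt N)$, and
\[
    \E[\alpha T\mid y]\ge\E[\alpha\mid y]\,\E[T\mid y]-\frac1{\gamma\sqrt N}.
\]
Average over $y$, and note that $\E\big[\E[\alpha\mid y]\,v_iv_j\big]=\E[\alpha(\sigma)v_iv_j]$. Lemma~\ref{lem:product} then gives
\begin{equation}\label{eq:far}
    \la\alpha T\ra\ge\frac{c_0}N\sum_{i\in S}\big\la\alpha(\sigma)\,e^{-2\beta|h_i(\sigma)|}\big\ra-\frac{2m}{N^2}-\frac1{\gamma\sqrt N}.
\end{equation}
Substituting \eqref{eq:near} and \eqref{eq:far} into the definition of $\Delta$ proves the lemma. \qed

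\subsection{Proof of Lemma~\ref{lem:cavity}}

In this proof the reference configuration is the Gibbs sample $\sigma^0$. By symmetry among the sites,
\[
    \E\la\Gamma(W,\sigma^0)\ra=\E\big\la\kappa(h_N(\sigma^0))\,\Gamma_N(W,\sigma^0)\big\ra .
\]

\parhead{Removing the last site.}
Let $\la\cdot\ra'$ be the Gibbs average on the first $N-1$ spins, with the couplings $\beta W_{ij}$ for $i,j<N$. Let $R'$ be the overlap of these spins, normalized by $N-1$. Then $h=h_N$ is a centered Gaussian process with covariance $(1-1/N)R'$, independent of $\la\cdot\ra'$. Under $\la\cdot\ra$, the first $N-1$ coordinates of $(\sigma^0,\sigma^1,\sigma^2)$ have density
\[
    \Theta=\frac{\cosh\beta h(\sigma^0)\,\cosh\beta h(\sigma^1)\,\cosh\beta h(\sigma^2)}{\big(\la\cosh\beta h(\sigma)\ra'\big)^3}
\]
with respect to $\la\cdot\ra'$.

Write $\ell=h(\sigma^0)$, $\varsigma=\sign(\ell R'_{02})$ and $\Psi=\alpha(R'_{01})\vartheta(R'_{02})$. Since $|R-R'|\le2/N$, property \eqref{eq:lipschitz} lets us replace $R$ by $R'$ at a cost of $O(1/N)$. Given the other spins, $\sigma^2_N=-\varsigma$ has probability at most $e^{-2\beta\varsigma h(\sigma^2)}$. Therefore
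\begin{equation}\label{eq:cavity}
    \E\la\Gamma(W,\sigma^0)\ra\ge\E\Big\la\kappa(\ell)\,\Psi\,\Theta\,\Big(c_0e^{-2\beta|h(\sigma^1)|}-8e^{-2\beta\varsigma h(\sigma^2)}\Big)\Big\ra'-O(1/N).
\end{equation}

\parhead{Comparing the two terms.}
In the average $\E\la\cdot\ra'$, condition on the couplings among the first $N-1$ spins, on the three replicas, and on $\ell$. Then
\[
    h(\sigma)=\ell\,R'(\sigma^0,\sigma)+h^\perp(\sigma),
\]
where $h^\perp$ is a centered Gaussian process with variance at most $1$ and $h^\perp(\sigma^0)=0$. Write $\E^\perp$ for the expectation over $h^\perp$. Let $\Theta_0$ be the value of $\Theta$ when $h^\perp\equiv0$, and set
\[
    \zeta=|h^\perp(\sigma^1)|+|h^\perp(\sigma^2)|,\qquad
    D=\frac{\la\cosh\beta h(\sigma)\ra'}{\la\cosh(\beta\ell R'(\sigma^0,\sigma))\ra'},
\]
where the brackets in $D$ average over $\sigma$ only.

The inequality $e^{-|t|}\le\cosh(u+t)/\cosh u\le e^{|t|}$ has two consequences. First,
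\[
    e^{-\beta\zeta}D^{-3}\le\Theta/\Theta_0\le e^{\beta\zeta}D^{-3}.
\]
Second, $D$ is an average of numbers lying between $e^{-\beta|h^\perp(\sigma)|}$ and $e^{\beta|h^\perp(\sigma)|}$, with weights that do not depend on $h^\perp$. By Jensen's inequality, $\E^\perp D^{\pm6}$ is bounded in terms of $\beta$ alone. By Cauchy--Schwarz, there is a constant $C_0=C_0(\beta)$ such that
\[
    \E^\perp\big[e^{3\beta\zeta}D^{\pm3}\big]\le C_0,\qquad\text{and hence}\qquad\E^\perp\big[e^{-3\beta\zeta}D^{-3}\big]\ge1/C_0 .
\]
In particular, $C_0$ does not depend on $L$.

Where $\kappa(\ell)\Psi>0$, the supports of $\kappa$, $\alpha$ and $\vartheta$ give
\[
    |h(\sigma^1)|\le(L+2)(a+\gamma)+\zeta,\qquad\varsigma h(\sigma^2)\ge L(a+2\gamma)-\zeta .
\]
So the conditional expectation of the integrand in \eqref{eq:cavity} is at least
\[
    \kappa(\ell)\,\Psi\,\Theta_0\;e^{-2\beta L(a+\gamma)}\Big(\frac{c_0e^{-4\beta}}{C_0}-8C_0e^{-2\beta\gamma L}\Big).
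\]
Fix $L$ so large that the factor in parentheses is at least $c_0e^{-4\beta}/(2C_0)$.

\parhead{Bounding the common factor.}
On the support of $\kappa$ we have $\Theta_0\ge\cosh(\beta(L+2))^{-3}$. The variable $\ell\sim\calN(0,1-1/N)$ is independent of the replicas, and $\E\kappa(\ell)$ is bounded below in terms of $L$. Thus \eqref{eq:cavity} yields
\[
    \E\la\Gamma(W,\sigma^0)\ra\ge c\,\E\la\Psi\ra'-O(1/N).
\]
Finally, the denominator of $\Theta$ is at least $1$, so $\E\la\Theta^2\ra'\le C$. By \eqref{eq:two-groups} and Cauchy--Schwarz,
\[
    p-O(1/N)\le\E\la\Theta\Psi\ra'\le C\big(\E\la\Psi\ra'\big)^{1/2}.
\]
So $\E\la\Psi\ra'$ is bounded below, and the lemma follows. \qed

\section{A superlinear lower bound at criticality}\label{sec:critical}

In this section $\beta=1$. The \emph{spherical} model is \eqref{eq:sk} with the cube replaced by the sphere of radius $\sqrt N$. We use the following result of Du and Huang.

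\begin{fact}[{\cite[Theorem 1.1 and Corollary 1.2]{DH26}}]\label{fact:DH}
There is a random probability measure $\mathfrak P$ on $\R$, with almost surely finite second moment, such that the following holds in both the SK model and the spherical model. The law of $N^{1/3}R_{12}$ given $W$ converges in distribution to $\mathfrak P$, with respect to the $2$-Wasserstein topology. Moreover, $N^{2/3}\,\E\la R_{12}^2\ra$ has a finite limit.
\end{fact}

We need to know that the limit depends on the disorder. This is proved in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
The measure $\mathfrak P$ is not almost surely equal to a deterministic measure.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:critical}]
By Lemma~\ref{lem:random}, there is a continuous $\varphi:\R\to[0,1]$ such that $\int\varphi\,d\mathfrak P$ has positive variance. Write $\varphi_{ab}=\varphi(N^{1/3}R_{ab})$, and define the invariant function $f(W)=\la\varphi_{12}\ra$. By Fact~\ref{fact:DH}, there is $v>0$ such that $\Var f\ge v$ for all large $N$.

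We have $\partial f/\partial W_{ij}=2\la(\varphi_{12}-f)\sigma^1_i\sigma^1_j\ra$. Squaring with the help of two more replicas,
\[
    \calI(f)\le2N\,\E\big\la(\varphi_{12}-f)(\varphi_{34}-f)R_{13}^2\big\ra\le2N\,\E\la R_{12}^2\ra\le CN^{1/3}.
\]

Suppose that an $M$-query sampler has expected total variation error at most $v/4$. Run it twice with independent seeds. Let $\calF$ be the joint transcript, let $z^1,z^2$ be the outputs, and put $\Phi=\varphi(N^{1/3}R(z^1,z^2))$. Then $|\E[\Phi\mid W]-f|\le2\dTV(\wh\mu,\mu_W)$, so
\[
    \Cov(\Phi,f)\ge\Var f-v/2\ge v/2 .
\]
On the other hand, $\Phi$ is $\calF$-measurable and has variance at most $1/4$. Lemma~\ref{lem:revealment}, with $\delta=2M/\binom N2$, gives
\[
    \Cov(\Phi,f)^2=\Cov\big(\Phi,\E[f\mid\calF]\big)^2\le\sqrt\delta\;\calI(f)\le C\sqrt M\,N^{-2/3}.
\]
Together, the two displays give $M=\Omega(N^{4/3})$.
\end{proof}

\addcontentsline{toc}{section}{References}
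\begin{thebibliography}{DHMR26}

\bibitem[AC15]{AC15} A.~Auffinger and W.-K. Chen. On properties of Parisi measures. \emph{Probab. Theory Related Fields}, 2015.

\bibitem[ALR87]{ALR87} M.~Aizenman, J.~L. Lebowitz, and D.~Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.}, 1987.

\bibitem[ASS03]{ASS03} M.~Aizenman, R.~Sims, and S.~L. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 2003.

\bibitem[BB19]{BB19} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 2019.

\bibitem[CDL+24]{CDL+24} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 2024. arXiv:2304.02599.

\bibitem[Cel24]{Cel24} M.~Celentano. Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. \emph{Ann. Probab.}, 2024.

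\bibitem[Cha19]{Cha19} S.~Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.}, 2019.

\bibitem[DDL+26]{DDL+26} Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov, N.~Tupitsa, and A.~Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

\bibitem[DH26]{DH26} H.~Du and B.~Huang. Overlap distribution of the critical Sherrington--Kirkpatrick model. arXiv:2608.08752, 2026.

\bibitem[DHMR26]{DHMR26} H.~Du, B.~Huang, S.~Mohanty, and A.~Rajaraman. Sampling from the Sherrington--Kirkpatrick model up to criticality. arXiv:2610.17717, 2026.

\bibitem[EMS22]{EMS22} A.~El~Alaoui, A.~Montanari, and M.~Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}, 2022.

\bibitem[GT02]{GT02} F.~Guerra and F.~L. Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.}, 2002.

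\bibitem[HLY26]{HLY26} Z.~Hou, J.~Liu, and Y.~Yu. Simulated annealing and weak Poincar\'e inequalities with inverse-polynomial accuracy for the Sherrington--Kirkpatrick model. arXiv:2610.09882, 2026.

\bibitem[KW23]{KW23} P.~Kacham and D.~P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

\bibitem[LS22]{LS22} B.~Landon and P.~Sosoe. Fluctuations of the overlap at low temperature in the 2-spin spherical SK model. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 2022. arXiv:1905.03317.

\bibitem[LSS26]{LSS26} H.~Lee, J.~S. Sandhu, and J.~Shi. Potential Hessian Ascent IV: Sampling the Sherrington--Kirkpatrick model at $\beta<1$. arXiv:2609.30590, 2026.

\bibitem[Ope26a]{Ope26a} OpenAI. Cutoff throughout the high-temperature Sherrington--Kirkpatrick phase. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Ope26b]{Ope26b} OpenAI. Critical mixing in the Sherrington--Kirkpatrick model. Preprint, \texttt{github.com/openai/math}, 2026.

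\bibitem[Pan13]{Pan13} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem[PS91]{PS91} L.~A. Pastur and M.~V. Shcherbina. Absence of self-averaging of the order parameter in the Sherrington--Kirkpatrick model. \emph{J. Stat. Phys.}, 1991.

\bibitem[Sel25]{Sel25} M.~Sellke. Exponentially slow mixing of the low temperature SK model. Preprint, 2025.

\bibitem[SER18]{SER18} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.

\bibitem[SS10]{SS10} O.~Schramm and J.~E. Steif. Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann. of Math.}, 2010.

\bibitem[Tal06]{Tal06} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.}, 2006.

\bibitem[Ton02]{Ton02} F.~L. Toninelli. About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.}, 2002.

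\bibitem[TTK08]{TTK08} D.~A. Timushev, A.~N. Tikhomirov, and A.~A. Kholopov. Rate of convergence to the semicircle law for the Gaussian orthogonal ensemble. \emph{Theory Probab. Appl.}, 2008.

\end{thebibliography}

\appendix

\section{Two lemmas on the overlap}\label{app}

\subsection{Proof of Lemma~\ref{lem:density}}\label{app:density}

Let $p_N=\E\log Z$ for the model on $N$ spins. By \cite{GT02}, $p_{N+k}\ge p_N+p_k$ for all $N$ and $k$, so $p_N/N$ converges to $F=\sup_kp_k/k$. Define the replica-symmetric functional
\[
    \RS(q)=\log2+\E_{g\sim\calN(0,1)}\log\cosh(\beta\sqrt q\,g)+\frac{\beta^2}4(1-q)^2 .
\]
For $\beta>1$ it is known that
\begin{equation}\label{eq:gap}
    \rho:=\frac12\Big(\min_{q\in[0,1]}\RS(q)-F\Big)>0 ;
\end{equation}
see \cite{Ton02}. We recall one derivation. The value $F$ is the minimum of the Parisi functional \cite{Tal06}, and that functional equals $\RS(q)$ at the point mass $\delta_q$. In zero field, the minimizer has $0$ in its support \cite[Theorem 1]{AC15}, so the only point mass that could attain the minimum is $\delta_0$. But $\RS(q)-\RS(0)=\frac14\beta^2(1-\beta^2)q^2+O(q^3)$, which is negative for small $q>0$.

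\parhead{Small $\omega_N$ forces large increments.}
Fix $k$. We claim that if $\omega_N\to0$ along a subsequence, then along that subsequence
\begin{equation}\label{eq:increment}
    \liminf\,(p_{N+k}-p_N)\ge k(F+2\rho).
\end{equation}

Let $\la\cdot\ra'$ be the Gibbs average on $N$ spins at inverse temperature $\beta\sqrt{N/(N+k)}$. Let $z_1,\dots,z_k$ and $y$ be centered Gaussian processes on the cube, independent of each other and of $\la\cdot\ra'$. Each $z_i$ has covariance $\frac N{N+k}R_{12}$, and $y$ has covariance $\frac N{N+k}\cdot\frac k2R_{12}^2$. Tilting $\la\cdot\ra'$ by $e^{\beta y}$ gives the $N$-spin model at inverse temperature $\beta$. The $z_i$ are the fields felt by $k$ additional spins, whose interactions among themselves contribute $o(1)$. This gives the formula of \cite{ASS03},
\begin{equation}\label{eq:ASS}
    p_{N+k}-p_N=\E\log\Big\la\prod_{i=1}^k2\cosh\beta z_i(\sigma)\Big\ra'-\E\log\big\la e^{\beta y(\sigma)}\big\ra'+o(1).
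\end{equation}

For a function $G$ of three replicas with values in $[0,1]$, Cauchy--Schwarz gives
\[
    \la G\ra'\le\la G\ra^{1/2}\big(\la e^{\beta y}\ra'\,\la e^{-\beta y}\ra'\big)^{3/2},\qquad\text{so}\qquad\E\la G\ra'\le C_k\big(\E\la G\ra\big)^{1/2}.
\]
Hence $|R_{01}|-|R_{02}|\to0$ in probability under $\E\la\cdot\ra'$ as well.

Pass to a further subsequence along which the overlap array converges in law under $\E\la\cdot\ra'$. We use two standard facts; see \cite[Chapters 1 and 3]{Pan13}.
\begin{itemize}
    \item By the Dovbysh--Sudakov representation, the limiting array has off-diagonal entries $u_a\cdot u_b$. Here the $u_a$ are independent samples from a random measure $\nu$ on the unit ball of a separable Hilbert space.
    \item The two expectations in \eqref{eq:ASS} are continuous in the law of the array. In the limit, $z_i$ and $y$ become processes with covariances $u\cdot u'$ and $\frac k2(u\cdot u')^2$. To these one adds independent Gaussians of variances $1-\|u\|^2$ and $\frac k2(1-\|u\|^4)$, which are averaged inside the brackets.
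\end{itemize}
Almost surely $|u_0\cdot u_1|=|u_0\cdot u_2|$. By continuity, this holds for all $u_0,u_1,u_2$ in the support of $\nu$. Taking $u_2=u_0$ gives $|u_0\cdot u_1|=\|u_0\|^2$, and by symmetry this also equals $\|u_1\|^2$. So $u_1=\pm u_0$.

Thus $\nu$ is supported on a pair $\pm u$. Let $q=\|u\|^2$, which may be random. The integrands in \eqref{eq:ASS} take the same values at $u$ and $-u$, so the right side of \eqref{eq:ASS} converges to
\[
    k\,\E\Big[\log2+\log\cosh(\beta\sqrt q\,g)+\frac{\beta^2}2(1-q)-\frac{\beta^2}4(1-q^2)\Big]=k\,\E\,\RS(q).
\]
With \eqref{eq:gap}, this proves \eqref{eq:increment}.

\parhead{Large increments are rare.}
Choose $k$ so that $p_k/k\ge F-\eta\rho$, and set $D_N=(p_{N+k}-p_N-p_k)/k$. These numbers are nonnegative, and their Ces\`aro averages converge to $F-p_k/k\le\eta\rho$. So the set $\{N:D_N\ge\rho\}$ has upper density at most $\eta$. By \eqref{eq:increment} and $p_k\le kF$, there is $\omega>0$ such that every large $N$ with $\omega_N<\omega$ belongs to this set. \qed

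\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}

The second moment of $\mathfrak P$ is almost surely finite, so it is enough to show that it is unbounded. By Fact~\ref{fact:DH} we may work in the spherical model. We show that for every large $K$, the event $N^{2/3}\la R_{12}^2\ra\ge K^2/9$ has probability bounded away from zero as $N\to\infty$. To do so, we move the top eigenvalue of a typical spectrum outwards.

Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $W$. For $s\ge0$, put
\[
    \chi_i=N^{2/3}(2-\lambda_i),\qquad d_i=\chi_i-\chi_1,\qquad\Lambda=\sum_{i\ge2}d_i^{-2},\qquad G(s)=N^{1/3}-\sum_{i\ge2}\frac1{d_i+s}.
\]
The function $G$ is increasing and concave, and $G(s)\le G(0)+s\Lambda$.

\parhead{Typical spectra.}
We use three known facts about the GOE.
\begin{itemize}
    \item For each $n$, the vector $(\chi_1,\dots,\chi_n)$ converges in law to the first $n$ points of the reflected Airy$_1$ process. These points are distinct, and the $i$th is almost surely asymptotic to $(3\pi i/2)^{2/3}$; see \cite[Proposition 1.4]{DH26}.
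    \item The variable $G(0)$ converges in law \cite[Section 6]{LS22}.
    \item The expected spectral distribution is within $O(1/N)$ of the semicircle law in Kolmogorov distance \cite{TTK08}. Hence $\E\,\#\{i:\chi_i\le t\}\le C(1+t)^{3/2}$ for $t\ge0$.
\end{itemize}
The third fact gives $\E\sum_i(1+|\chi_i|)^{-2}\le C$. Since $(1+|\chi_i|)/d_i\le1+(1+|\chi_1|)/d_2$ for $i\ge2$, the variable $\Lambda$ is tight. Fix $B\ge1$ such that, for large $N$, the variables $|G(0)|$, $|\chi_1|$, $d_3$ and $\Lambda$ are all at most $B$ with probability at least $0.9$.

The reciprocals of the limiting gaps have a divergent sum, and
\[
    G(s)-G(0)\ge\sum_{i=2}^n\Big(\frac1{d_i}-\frac1{d_i+s}\Big).
\]
So, given $K$, we can choose $n$ and then $s\ge1$ such that $G(s)\ge K$ with probability at least $0.9$ for large $N$. Let $\mathcal E$ be the set of spectra that satisfy all these bounds. Then $\Pr[\mathcal E]\ge0.8$.

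\parhead{The shifted spectra have constant probability.}
Let $\mathcal E'$ be the image of $\mathcal E$ under the map that adds $sN^{-2/3}$ to $\lambda_1$. This map is injective and preserves volume. The density of the ordered eigenvalues is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-N\sum_i\lambda_i^2/4}$. When $\lambda_1$ has been increased by $uN^{-2/3}$, the logarithmic derivative of this density in $u$ is
\[
    -G(u)-\tfrac12N^{-1/3}(u-\chi_1).
\]
On $\mathcal E$, this is at least $-B(1+s)-1$ for $0\le u\le s$ and large $N$. Hence $\Pr[\mathcal E']\ge0.8\,e^{-s(B(1+s)+1)}$.

\parhead{The shifted spectra have large overlap.}
Write a spherical configuration in the eigenbasis and scale it by $N^{-1/3}$. The resulting vector $\xi$ has $\|\xi\|^2=N^{1/3}$. After a shift by $uN^{-2/3}$, its Gibbs weight is proportional to $\exp(-\frac12\sum_{i\ge2}(d_i+u)\xi_i^2)$. Denote the corresponding average by $\la\cdot\ra_u$. By sign symmetry,
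\[
    N^{2/3}\la R_{12}^2\ra_u=\sum_i\la\xi_i^2\ra_u^2\ge\la\xi_1^2\ra_u^2 .
\]

Under the uniform measure on the sphere, $(\xi_2,\dots,\xi_N)$ has density proportional to $(N^{1/3}-\sum_{i\ge2}\xi_i^2)^{-1/2}$ on a ball. So, up to a factor independent of $u$, the normalizing constant of the above weight is $\prod_{i\ge2}(d_i+u)^{-1/2}\,I(u)$. Here
\[
    I(u)=\E_g\big[Y_u^{-1/2}\,\one\{Y_u>0\}\big],\qquad Y_u=N^{1/3}-\sum_{i\ge2}\frac{g_i^2}{d_i+u},
\]
and the $g_i$ are independent standard Gaussians. Differentiating the logarithm of the normalizing constant, which is convex in $u$, shows that
\[
    \la\xi_1^2\ra_u=G(u)+2(\log I)'(u),
\]
and that this quantity is nondecreasing. Averaging over $u\in[0,s]$ and using the concavity of $G$,
\[
    \la\xi_1^2\ra_s\ge\frac{G(0)+G(s)}2+\frac2s\log\frac{I(s)}{I(0)}.
\]

It remains to bound $I(0)$ and $I(s)$ on $\mathcal E$. The variable $g_2^2/d_2+g_3^2/d_3$ has density at most $\frac12\sqrt{d_2d_3}\le B$. So $Y_0$ also has density at most $B$, and $I(0)\le2\sqrt B$. The variable $Y_s$ has mean $G(s)\ge K$ and variance at most $2B$. If $K^2\ge4B$, Chebyshev's inequality gives $0<Y_s<2G(s)$ with probability at least $1/2$, so $I(s)\ge(8G(s))^{-1/2}$. Therefore
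\[
    \la\xi_1^2\ra_s\ge\frac{G(s)-B}2-\log\big(32B\,G(s)\big)\ge\frac K3
\]
when $K$ is large in terms of $B$. Thus $N^{2/3}\la R_{12}^2\ra\ge K^2/9$ on $\mathcal E'$, as required. \qed

\end{document}
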